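# SpectralMomentum: High-Probability Logarithmic Regret for Single Topic Models on Adaptive and Corrupted Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online learning of a single topic model from a stream that can react to the learner and need not follow the model exactly. Yu et al. [2017] bound the expected regret of their algorithm SpectralLeader by $O(\sqrt n)$ for a topic sequence fixed in advance. We develop SpectralMomentum, which extrapolates the topic weights beyond their current estimate. With probability $1-\delta$, at all horizons simultaneously and against an adaptive adversary, its regret is $O(\log(n/\delta)+\sum_{t\le n}\zeta_t^2)$. Here $\zeta_t$ is the total variation distance between the law of document $t$ and the model. Each term is necessary, and the constant does not depend on the vocabulary size. A new algorithm is also necessary: SpectralLeader has regret $\Omega(\sqrt n)$ with constant probability on a fixed sequence, and in expectation on an adaptive one. For the unsquared loss, SpectralLeader has linear regret, while SpectralMomentum attains the optimal rate $O(\sqrt n)$.

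## 1 Introduction

A single topic model explains each document by one hidden topic. Its parameters can be recovered offline by decomposing a tensor of word co-occurrences [Anandkumar et al., 2014]. When documents arrive in a stream, topic frequencies drift, and the drift may depend on earlier documents and predictions. Some documents may not come from the model at all.

Yu et al. [2017] cast online topic learning as regret minimization. Their algorithm, SpectralLeader, predicts the spectral estimate computed from all past documents. Their main result, Theorem 2, gives $O(\sqrt n)$ expected regret when the topics are fixed in advance and the model is exact.

We obtain logarithmic regret with high probability and drop both restrictions. The obstacle is that a sampling error of order $t^{-1/2}$ enters the loss linearly whenever the topic frequencies move. An algorithm that follows the leader carries this error along, so it can be charged for the same error in many consecutive rounds. Our algorithm moves its weights twice as fast as the leader and gradually forgets the excess. Any drift that increases its loss then reduces a potential by the same amount, to first order.

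We make three contributions.

1. We prove an anytime, high-probability logarithmic regret bound for adaptive streams, with an additive cost for corruption (Theorem 1).
2. We prove $O(\sqrt n)$ regret for the unsquared loss, which Yu et al. set aside because their analysis gives no sublinear bound for it (Theorem 2).
3. We show that SpectralLeader has neither guarantee (Theorem 3), and that our rates are optimal (Theorem 4).

## 2 Related Work

We discuss (i) online learning of latent variable models and (ii) the origins of our techniques.

Online EM [Cappé and Moulines, 2009] and stochastic tensor methods [Huang et al., 2015] learn from streams but are not analyzed through regret. The closest work is Yu et al. [2017], whose loss follows the construction of Kar et al. [2014] for non-decomposable objectives. Unless stated otherwise, we refer to the version of their paper with the spectral-norm loss. A later version allows time-varying topic priors and uses a Frobenius loss. It obtains $O(\log n)$ regret from exact moments and argues for $o(n)$ regret from sampled documents.

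Momentum goes back to Polyak [1964], and randomized smoothing is standard [Duchi et al., 2012]. Our extrapolation resembles the trend-following strategies behind pathwise martingale inequalities [Beiglböck and Siorpaes, 2015]. Audibert [2007] showed that a method with a fast expected rate can have slow deviations. We borrow from van der Hoeven et al. [2022] the idea of paying for martingale variance with a negative term in the regret. Ye [2026] proves logarithmic high-probability regret for strongly convex losses with two-point feedback against a fixed comparator, and distinguishes this from regret against the realized best comparator.

In our problem the comparator depends on the realized stream. The loss is also unobserved, nonsmooth and nonconvex.

## 3 Spectral Method for Topic Model

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the spectral norm of a matrix or tensor.

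There are $K\ge2$ topics and $d$ words. Column $u_i$ of $U\in\mathbb R^{d\times K}$ is the word distribution of topic $i$. A document consists of three one-hot vectors $x^{(1)},x^{(2)},x^{(3)}$, which are i.i.d. given its topic. With topic weights $\omega$, the moments are
$$M_2=\sum_i\omega_iu_i^{\otimes2},\qquad M_3=\sum_i\omega_iu_i^{\otimes3}.$$

For $\theta=(\lambda_i,v_i)_{i\le K}$, let $T(\theta)=\sum_i\lambda_iv_i^{\otimes3}$. Given a matrix $V\in\mathbb R^{d\times K}$ of rank $K$ and positive weights $w$, define $\theta(V,w)$ by
$$\lambda_i=w_i^{-1/2},\qquad [v_1,\dots,v_K]=B(B^\top B)^{-1/2},\qquad B=V\operatorname{diag}(w)^{1/2}.$$
The $v_i$ are orthonormal. Put $\Phi(V,w)=T(\theta(V,w))$. Whitening by $W=(M_2^+)^{1/2}$ gives $M_3(W,W,W)=\Phi(U,\omega)$.

The spectral method starts from the symmetrized empirical moments $\hat M_2,\hat M_3$. It forms $\hat W=E\Lambda^{-1/2}$ from the top $K$ eigenpairs $(E,\Lambda)$ of $\hat M_2$. It then decomposes $\hat M_3(\hat W,\hat W,\hat W)$ into pairs $(\hat\lambda_i,\hat v_i)$ and returns
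$$\hat\omega_i=\hat\lambda_i^{-2},\qquad \hat u_i=\hat\lambda_iE\Lambda^{1/2}\hat v_i.$$

**Fact 1** [Anandkumar et al., 2014, Theorem 5.1]. *Let $T=\sum_i\lambda_iv_i^{\otimes3}$, where $\lambda_i>0$ and $(v_i)$ is an orthonormal basis of $\mathbb R^K$. Let $\hat T$ be symmetric with $\|\hat T-T\|\le\epsilon\le c_0\lambda_{\min}/K$, where $c_0$ is universal. Run the robust tensor power method with $\mathrm{poly}(K)\log(1/\delta')$ restarts and at least a universal multiple of $\log K+\log\log(\lambda_{\max}/\epsilon)$ iterations. With probability $1-\delta'$, up to relabeling, $|\hat\lambda_i-\lambda_i|\le5\epsilon$ and $|\hat v_i-v_i|\le8\epsilon/\lambda_i$ for all $i$.*

## 4 Online Learning for Topic Models

The matrix $U$ is fixed and unknown to the agent. Round $t$ proceeds as follows.

1. An adversary, knowing $U$ and the whole history, secretly chooses a topic prior $q_t$ and a document law $P_t$.
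2. The agent predicts $\hat\theta_{t-1}$, possibly using fresh randomness.
3. A document $(x_t^{(1)},x_t^{(2)},x_t^{(3)})\sim P_t$ is revealed.

Let $\zeta_t$ be the total variation distance between $P_t$ and $\sum_iq_{t,i}u_i^{\otimes3}$. In the setting of Yu et al., the $q_t$ are deterministic point masses and $\zeta_t=0$.

Let $\omega_t=\frac1t\sum_{k\le t}q_k$. Let $\bar M_{2,t},\bar M_{3,t}$ be the model moments with weights $\omega_t$, and let $\bar T_t$ be their whitened tensor. For $p\in\{1,2\}$, the loss is
$$\ell_t(\theta)=t\|\bar T_t-T(\theta)\|^p-(t-1)\|\bar T_{t-1}-T(\theta)\|^p.$$

Yu et al. introduce $\bar T_t$ as an expected whitened tensor and use that it is orthogonally decomposable. This property holds for population whitening, which we therefore take as the definition. We express tensors in word coordinates, and treat their eigenvector coordinates in Section 6.4.

The cumulative loss of a fixed $\theta$ is $n\|\bar T_n-T(\theta)\|^p$, which has minimum zero. The regret is thus
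$$R(n)=\sum_{t=1}^n\ell_t(\hat\theta_{t-1}).$$
An upper bound on $R(n)$ applies to every comparator, including the final empirical estimate.

## 5 Algorithm SpectralMomentum

The algorithm takes a conditioning parameter $\gamma\in(0,1/2]$. Set $\beta=\gamma^{-c}$ for a large universal constant $c$, and let $m_0$ be the smallest power of two with $m_0\ge\beta$.

Let $\mathcal D$ be the set of pairs $(V,w)$ such that all $K$ singular values of $V$ lie in $[\sqrt\gamma/2,\,2/\sqrt\gamma]$ and $w\in[\gamma/2,2]^K$. Fix any default pair $(V^\circ,w^\circ)\in\mathcal D$. The map $\operatorname{clip}$ projects each coordinate onto $[\gamma/2,2]$.

**Algorithm 1 (SpectralMomentum).** Predict $\theta(V^\circ,w^\circ)$ in the first $m_0$ rounds. Then, for $m=m_0,2m_0,4m_0,\dots$:

1. Run the spectral method on the first $m$ documents to get $(\hat U,\hat\omega)$. Use $\delta'=e^{-m}$ and a large multiple of $\log K+\log\log(m/\gamma)$ iterations. If the result is undefined or outside $\mathcal D$, replace it by the default pair.
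2. Set $a_m=\hat\omega$, $b_m=0$ and $\sigma=m^{-1/2}$.
3. For $t=m+1,\dots,2m$, draw $G_t$ uniformly from $[-1,1]^K$ and predict
$$\hat\theta_{t-1}=\theta\big(\hat U,\operatorname{clip}(a_{t-1}+b_{t-1}+\sigma G_t)\big).$$
After seeing the document, set $g_t=\hat U^+x_t^{(1)}$ and
$$a_t=a_{t-1}+\frac{g_t-a_{t-1}}t,\qquad b_t=\Big(1-\frac\beta t\Big)b_{t-1}+(a_t-a_{t-1}).$$

The vector $a_t$ estimates $\omega_t$, and $b_t$ is the momentum. The perturbation $\sigma G_t$ smooths the spectral norm. Every prediction is an orthogonal decomposition with $K$ components.

The algorithm stores running moments and no documents. It calls the spectral method $O(\log n)$ times. Section 6.4 reduces its memory to linear in $d$.

## 6 Analysis

We bound the regret first for the squared loss and then for the unsquared loss. Both results use one assumption.

**Assumption 1.** *Almost surely, the $K$-th largest eigenvalue of $\bar M_{2,t}$ is at least $\gamma$ for all $t\ge1/\gamma$.*

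Yu et al. use an eigenvalue condition of this kind to justify their boundedness assumption. For $t\ge1/\gamma$, it gives $\omega_{t,i}\ge\omega_{t,i}|u_i|^2\ge\gamma$, and so $K\le1/\gamma$. It also places the singular values of $U$ in $[\sqrt\gamma,1/\sqrt\gamma]$. Hence, in the norm $\|V\|+|w|$, the set $\mathcal D$ contains the ball of radius $\gamma/2$ around $(U,\omega)$ for every $\omega\in[\gamma,1]^K$.

In Sections 6.1–6.3, $x\lesssim y$ means $x\le\gamma^{-C}y$ for a universal $C$, and $O(y)$ denotes a quantity of norm $\lesssim y$.

Epoch $j\ge0$ consists of the rounds $m<t\le2m$, where $m=2^j$. It includes the spectral call at its start, if there is one. We define
$$\alpha_j=|\hat M_{2,m}-\bar M_{2,m}|+|\hat M_{3,m}-\bar M_{3,m}|,\qquad \varepsilon_j=\|\hat U-U\|+|\hat\omega-\omega_m|.$$
In each epoch, the true topics are labeled so as to minimize $\varepsilon_j$.

A random variable $Z\ge0$ is *light* for an epoch if it is determined by the end of that epoch and, given the history before the epoch, $P(Z>x)\le2e^{-x}$ for all $x\ge0$. We use two standard inequalities.

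* **Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.
* **Pinelis's inequality** [Pinelis, 1994, Theorem 3.5]. If a Euclidean martingale $(S_k)$ starts at $0$ and has increments of norm at most $r$, then $P(\max_{k\le m}|S_k|^2>2mr^2x)\le2e^{-x}$.

### 6.1 Squared Loss

**Theorem 1.** *Let $p=2$ and let Assumption 1 hold. There is a universal constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$, SpectralMomentum satisfies*
$$R(n)\le\gamma^{-C}\Big(\log\frac n\delta+\sum_{t=1}^n\zeta_t^2\Big)\qquad\text{for all }n\ge1/\gamma.$$

In particular, $k$ arbitrary documents cost $O(k)$ additional regret, and contamination at rate $\zeta$ costs $O(\zeta^2n)$. The algorithm does not need $n$, $\delta$ or the $\zeta_t$.

*Proof.* We begin with either value of $p$. For $1/\gamma\le n\le m_0$, the losses telescope to $n\|\bar T_n-\Phi(V^\circ,w^\circ)\|^p\lesssim1$.

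Now let $n>m_0$ lie in epoch $J$. Lemma 3 bounds the loss of an epoch in terms of $\varepsilon_j$, Lemma 4 bounds $\varepsilon_j$ in terms of $\alpha_j$, and Lemma 5 bounds $\alpha_j$. Together they introduce at most four light variables for epoch $j$. Let $Z_j$ be their maximum. Lemmas 3 and 4 give
$$R(n)\lesssim\sum_{j=0}^J\Big(2^{j(1-p/2)}(1+Z_j)+2^j\alpha_j^p\Big)+\sum_{t\le n}\zeta_t^p.\tag{1}$$

Take $p=2$. By Lemma 5 and the Cauchy–Schwarz inequality,
$$2^j\alpha_j^2\lesssim1+\sum_{i<j}2^{(i-j)/2}\Big(Z_i+\sum_{t\in\text{epoch }i}\zeta_t^2\Big).$$
Summing the geometric series in (1) yields
$$R(n)\lesssim J+1+\sum_{j\le J}Z_j+\sum_{t\le n}\zeta_t^2.$$

Given the history before epoch $j$, we have $P(Z_j>x)\le8e^{-x}$, so $\mathbb Ee^{Z_j/2}\le9$. Thus $\prod_{j\le J}(e^{Z_j/2}/9)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{j\le J}Z_j\le2(J+1)\log9+2\log(1/\delta)\qquad\text{for all }J.$$
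Since $J\le\log_2n$, the theorem follows. ∎

### 6.2 Unsquared Loss

**Theorem 2.** *Let $p=1$, let $\zeta_t=0$ for all $t$, and let Assumption 1 hold. Then the same algorithm satisfies $\mathbb E[R(n)]\le\gamma^{-C}\sqrt n$ for all $n\ge1/\gamma$, where $C$ is universal.*

*Proof.* The case $n\le m_0$ was treated above. Otherwise, the means $\mathbb EZ_j$ are bounded by a universal constant, so Lemma 5 gives $\mathbb E[2^j\alpha_j]\lesssim2^{j/2}$. Taking expectations in (1) gives $\mathbb E[R(n)]\lesssim\sum_{j\le J}2^{j/2}\lesssim\sqrt n$. ∎

### 6.3 Technical Lemmas

**Lemma 1.** *There is $L$ with $1\le L\lesssim1$ such that, on $\mathcal D$, the map $\Phi$ and its first two derivatives are bounded by $L$, and $\|D_w\Phi\,y\|\ge|y|/L$ for all $y\in\mathbb R^K$.*

*Proof.* On $\mathcal D$, the eigenvalues of $X=B^\top B$ lie in $[\gamma^2/8,8/\gamma]$. Differentiating
$$X^{-1/2}=\frac2\pi\int_0^\infty(X+r^2I)^{-1}\,dr$$
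bounds its $k$-th derivative, for $k\le2$, by a universal multiple of $\lambda_{\min}(X)^{-k-1/2}$. The upper bounds follow from the product and chain rules, the identity $\|v\otimes v'\otimes v''\|=|v||v'||v''|$, and $K\le1/\gamma$.

For the lower bound, differentiate in direction $y$ and contract with $(v_i,v_i,v_i)$. By orthonormality the result is
$$\dot\lambda_i+3\lambda_i\langle\dot v_i,v_i\rangle=\dot\lambda_i=-\frac{y_i}{2w_i^{3/2}}.$$
Hence $\|D_w\Phi\,y\|\ge|y|/(6\sqrt K)$. ∎

We will use the following inequality, valid for $s>0$, $x\ge0$, $\kappa\in(0,1]$ and $p\in\{1,2\}$:
$$s^{p-1}x\le\kappa s^p+x^p/\kappa.\tag{2}$$

**Lemma 2.** *Set $\rho=\gamma/(64L^4)$. Suppose $\|\hat U-U\|\le\varepsilon\le\rho$ and $0<\sigma\le\rho/\sqrt K$. For $G$ uniform on $[-1,1]^K$, define*
$$f(\omega,y)=\|\Phi(\hat U,\omega+y)-\Phi(U,\omega)\|^p,\qquad\Psi(\omega,z)=\mathbb Ef(\omega,z+\sigma G).$$
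*Let $\omega,\omega'\in[\gamma,1]^K$, $|z|\le\rho$ and $|h|\le\sigma$. Write $s=|z|+\varepsilon+\sigma$ and $\nabla\Psi=\nabla_z\Psi(\omega,z)$. Then:*

*(a) We have $|\nabla\Psi|\lesssim s^{p-1}$. For every $y\in z+\sigma[-1,1]^K$,*
$$f(\omega,y)\lesssim s^p,\qquad|f(\omega',y+h)-f(\omega,y)|\lesssim s^p|\omega'-\omega|+s^{p-1}|h|.$$

*(b) $\Psi(\omega',z+h)-\Psi(\omega,z)=\langle\nabla\Psi,h\rangle+O\big(s^p|\omega'-\omega|+s^{p-1}|h|^2/\sigma\big)$.*

*(c) $\langle\nabla\Psi,z\rangle\ge s^p/(16L^2)-O(\varepsilon^p+\sigma^p)$.*

*Proof.* Only arguments with $|y|<4\rho$ occur, so every segment used below lies in $\mathcal D$. Put $A=\Phi(\hat U,\omega+y)-\Phi(U,\omega)$. Lemma 1 gives
$$\|A\|\le L(\varepsilon+|y|),\qquad\|D_\omega A\|\le L(\varepsilon+|y|),\qquad\|D_yA\|\le L.$$
Where $|y|\lesssim s$, the function $f$ is therefore $O(s^p)$. There it is also $O(s^p)$-Lipschitz in $\omega$ and $O(s^{p-1})$-Lipschitz in $y$. So $\nabla_yf$ exists almost everywhere and $\nabla\Psi=\mathbb E\nabla_yf(\omega,z+\sigma G)$. This proves (a).

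The laws of $z+\sigma G$ and $z+h+\sigma G$ are within total variation distance $\sqrt K|h|/(2\sigma)$. Consequently,
$$|\nabla_z\Psi(\omega,z+h)-\nabla_z\Psi(\omega,z)|\lesssim s^{p-1}|h|/\sigma.$$
Integrating along $h$ and then changing $\omega$ to $\omega'$ proves (b).

For (c), let $y$ be a point of differentiability and let $Y=(D_yA)y$. Replacing $y$ by $(1-r)y$ changes $A$ to $(1-r)A+r(A-Y)+O(r^2)$. Using the convexity of $\|\cdot\|^p$ and letting $r\downarrow0$, we get
$$\langle\nabla_yf,y\rangle\ge\|A\|^p-\|A-Y\|^p\ge\tfrac12\|Y\|^p-2\|A-Y\|^p.$$
Lemma 1 and Taylor's theorem give $\|Y\|\ge|y|/L$ and $\|A-Y\|\le L(\varepsilon+|y|^2)$. Since $|y|\le1/(16L^4)$,
$$\langle\nabla_yf,y\rangle\ge\frac{|y|^p}{2L^2}-4L^2(\varepsilon^p+|y|^{2p})\ge\frac{|y|^p}{4L^2}-4L^2\varepsilon^p.$$
Average over $y=z+\sigma G$. Jensen's inequality and the bound on $\nabla_yf$ give
$$\langle\nabla\Psi,z\rangle\ge\frac{|z|^p}{4L^2}-4L^2\varepsilon^p-O(s^{p-1}\sigma).$$
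Now use $|z|^p\ge s^p/2-(\varepsilon+\sigma)^p$ and apply (2) to the last term. ∎

The next lemma is the main step. It holds for any initial estimate in $\mathcal D$.

**Lemma 3.** *For each epoch $j$ with $m=2^j\ge m_0$, there are light variables $Z,Z'$ such that, for all $m<n\le2m$,*
$$\sum_{t=m+1}^n\ell_t(\hat\theta_{t-1})\lesssim m\varepsilon_j^p+m^{1-p/2}(1+Z+Z')+\sum_{t=m+1}^n\zeta_t^p.$$

*Proof.* Write $\varepsilon=\varepsilon_j$ and $\ell_t=\ell_t(\hat\theta_{t-1})$. Let $\mathbb E_t$ condition on everything before $G_t$ is drawn, including $q_t$ and $P_t$. Until we fix $c$ in Step 3, the hidden factors do not depend on $\beta$.

*Step 1: the error recursions.* Define
$$\Delta_t=q_t-\omega_{t-1},\qquad\eta_t=a_t-\omega_t,\qquad z_t=\eta_t+b_t.$$
Then $\omega_t-\omega_{t-1}=\Delta_t/t$, and the updates give
$$t\eta_t=(t-1)\eta_{t-1}+g_t-q_t,\tag{3}$$
$$t(z_t-z_{t-1})=\Delta_t-\beta z_{t-1}+(\beta-2)\eta_{t-1}+2(g_t-q_t).\tag{4}$$

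Both $|g_t|$ and $|a_t|$ are at most $2/\sqrt\gamma$. Since $t\ge\beta$, the vector $\beta b_t$ is a convex combination of $\beta b_{t-1}$ and $g_t-a_{t-1}$. Hence $|\beta b_t|\le4/\sqrt\gamma$, and
$$|t(z_t-z_{t-1})|=|2(g_t-a_{t-1})-\beta b_{t-1}-\Delta_t|\lesssim1.$$
Because $m\ge\beta$, a large enough $c$ ensures that
$$|b_t|\le\rho/2,\qquad\sigma\sqrt K\le\rho,\qquad|z_t-z_{t-1}|\le\sigma,\qquad|\Delta_t|/t\le\sigma.$$

The bias of $g_t$ is
$$\mathbb E_tg_t-q_t=\hat U^+(U-\hat U)q_t+\hat U^+(\mathbb E_tx_t^{(1)}-Uq_t)=O(\varepsilon+\zeta_t).\tag{5}$$
Let $\bar\eta=\max_{m\le t\le n}|\eta_t|$. Sum (3) and apply Pinelis's inequality to the increments $g_t-\mathbb E_tg_t$ over the whole epoch. For a light variable $Z$, we get
$$\bar\eta\lesssim\varepsilon+\sqrt{Z/m}+\frac1m\sum_{t=m+1}^n\zeta_t.$$
By Jensen's inequality,
$$m\bar\eta^p\lesssim m\varepsilon^p+m^{1-p/2}(1+Z)+\sum_{t=m+1}^n\zeta_t^p.\tag{6}$$

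*Step 2: irregular rounds.* Call round $t$ *regular* if $\varepsilon\le\rho$ and $|\eta_k|\le\rho/2$ for all $m\le k<t$. The regular rounds form an initial segment of the epoch. Whether round $t$ is regular is determined before $G_t$ is drawn.

In every round, Lemma 1 bounds $\|\bar T_t\|$ and $\|T(\hat\theta_{t-1})\|$ by $L$, and gives $\|\bar T_t-\bar T_{t-1}\|\lesssim1/t$. Thus $|\ell_t|\lesssim1$. If some round $t\le n$ is irregular, then $\varepsilon+\bar\eta>\rho/2$. The irregular rounds therefore contribute $O(m\varepsilon^p+m\bar\eta^p)$ in total.

*Step 3: one regular round.* In a regular round, $|z_{t-1}|\le\rho$ and clipping is inactive. Put
$$s_t=|z_{t-1}|+\varepsilon+\sigma\le1,\qquad H_t=t\Psi(\omega_t,z_t)\ge0,\qquad\nabla\Psi=\nabla_z\Psi(\omega_{t-1},z_{t-1}).$$
With $y=z_{t-1}+\sigma G_t$, the predicted weights are $\omega_{t-1}+y=\omega_t+(y-\Delta_t/t)$. Hence
$$\ell_t=tf(\omega_t,y-\Delta_t/t)-(t-1)f(\omega_{t-1},y).$$
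Since $1/(t\sigma)\le\sigma\le s_t$, parts (a) and (b) of Lemma 2 give
$$\mathbb E_t\ell_t=-\langle\nabla\Psi,\Delta_t\rangle+O(s_t^p),\qquad H_t-H_{t-1}=\langle\nabla\Psi,t(z_t-z_{t-1})\rangle+O(s_t^p).$$

Let $D_t=\ell_t+H_t-H_{t-1}$. When we substitute (4), the adversary's move $\Delta_t$ cancels. By (5), parts (a) and (c) of Lemma 2, and $\varepsilon\le s_t$,
$$\mathbb E_tD_t\le-\frac{\beta s_t^p}{16L^2}+O(s_t^p)+\beta\,O\big(\varepsilon^p+\sigma^p+s_t^{p-1}(|\eta_{t-1}|+\zeta_t)\big).$$
Apply (2) to the last product, spending half of the negative term. The factor in $O(s_t^p)$ does not depend on $\beta$. We can therefore fix a universal $c$, for both values of $p$, such that $\beta/(32L^2)$ exceeds this factor by at least one. From now on $\beta\lesssim1$, and
$$\mathbb E_tD_t\le-s_t^p+O(\varepsilon^p+\sigma^p+|\eta_{t-1}|^p+\zeta_t^p).\tag{7}$$

*Step 4: summing the regular rounds.* Lemma 2(a) gives $|D_t|\le Qs_t^{p-1}$ for a deterministic $Q\lesssim1$. Set $\tau=\sigma^{2-p}/Q^2$. By Hoeffding's lemma and $\sigma\le s_t$,
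$$\mathbb E_te^{\tau(D_t-\mathbb E_tD_t)}\le e^{\tau^2Q^2s_t^{2p-2}/2}\le e^{\tau s_t^p}.$$
So the exponential of $\tau\sum_t(D_t-\mathbb E_tD_t-s_t^p)$, summed over regular rounds, is a supermartingale. By Ville's inequality, the logarithm $Z'$ of its maximum over the epoch is light. Together with (7), this gives
$$\sum_{\text{regular }t\le n}D_t\lesssim m(\varepsilon^p+\sigma^p+\bar\eta^p)+m^{1-p/2}Z'+\sum_{t=m+1}^n\zeta_t^p.$$

If there are regular rounds, the potential telescopes over them. Its final value is nonnegative. Its initial value satisfies $H_m\lesssim m(\varepsilon^p+\sigma^p)$, because $|z_m|\le\varepsilon$. The same bound therefore holds for the sum of $\ell_t$ over regular rounds. Adding Step 2, and using (6) and $m\sigma^p=m^{1-p/2}$, completes the proof. ∎

The following is the usual whitening argument, included to show that $d$ does not enter.

**Lemma 4.** *For $m=2^j\ge m_0$, there is a light variable $Z$ with $m\varepsilon_j^p\lesssim m\alpha_j^p+1+Z$.*

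*Proof.* Put $\alpha=\alpha_j+1/m$. Since $\varepsilon_j\lesssim1$ always, we may assume $\alpha\le\gamma^{C'}$ for a large universal $C'$, and take $Z=0$ otherwise. Write $\omega=\omega_m$.

By Weyl's inequality, $\Lambda\succeq(\gamma/2)I$, and the remaining eigenvalues of $\hat M_2$ have absolute value at most $\alpha$. Also $\|\Lambda\|\le1$.

The matrix $N=\hat W^\top U\operatorname{diag}(\omega)^{1/2}$ satisfies $NN^\top=\hat W^\top\bar M_{2,m}\hat W=I+O(\alpha)$. Its columns $N_i$ are therefore within $O(\alpha)$ of the columns $o_i$ of its orthogonal polar factor. Thus
$$\hat M_3(\hat W,\hat W,\hat W)=\sum_i\omega_i^{-1/2}o_i^{\otimes3}+O(\alpha).$$

Fact 1 applies with some $\epsilon$ satisfying $1/m\le\epsilon\lesssim\alpha$. Let $Z=m$ if its conclusion fails, and $Z=0$ otherwise. Failure has conditional probability at most $e^{-m}$, so $Z$ is light. The claim is immediate on failure.

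On success, $\hat\lambda_i=\omega_i^{-1/2}+O(\alpha)$ and $\hat v_i=N_i+O(\alpha)$. Hence
$$\hat\omega_i=\omega_i+O(\alpha),\qquad\hat u_i=EE^\top u_i+O(\alpha).$$
Finally, $\|(I-EE^\top)\bar M_{2,m}\|\le2\alpha$ and $u_i=\bar M_{2,m}\bar M_{2,m}^+u_i$. These give $|(I-EE^\top)u_i|\le2\alpha/\gamma$. The estimate is thus within $O(\alpha)$ of $(U,\omega)$. It lies in $\mathcal D$ and is not replaced, so $\varepsilon_j\lesssim\alpha$. ∎

**Lemma 5.** *There are light variables $Z_i$, one for each epoch, such that for all $j$,*
$$2^j\alpha_j\lesssim1+\sum_{i<j}2^{i/2}\Big(Z_i+\sum_{t\in\text{epoch }i}\zeta_t^2\Big)^{1/2}.$$

*Proof.* View the symmetrized second and third moments of document $t$ as one Euclidean vector, of norm at most $\sqrt2$. Its conditional mean differs from the model moments with weights $q_t$ by at most $2\sqrt2\zeta_t$.

In epoch $i$, Pinelis's inequality bounds the sum of the centered vectors by $O(2^{i/2}Z_i^{1/2})$. The Cauchy–Schwarz inequality bounds the sum of the biases by $O(2^{i/2}(\sum_t\zeta_t^2)^{1/2})$. Add these bounds over the epochs, and add $O(1)$ for the first document. ∎

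### 6.4 Discussion

**Eigenvector coordinates.** Yu et al. express tensors in the eigenvector basis $E=E(V,w)$ of $V\operatorname{diag}(w)V^\top$. This replaces each $v_i$ by $E^\top v_i$. The basis can jump at an eigenvalue crossing or a sign change, and they assume that whitening is stable.

Suppose correspondingly that the first two derivatives of $E$ are bounded by $1/\gamma$ within distance $\gamma/2$ of the segments joining consecutive points $(U,\omega_t)$, for $t\ge1/\gamma$. The new vectors are still orthonormal. Thus Lemma 1 holds on that neighborhood, and $\Phi$ remains bounded on all of $\mathcal D$. The proof of Lemma 3 uses derivatives nowhere else, so Theorems 1 and 2 hold in these coordinates too.

**Memory.** The running moments take $O(d^3)$ numbers. A sketch reduces this to $O(dr+r^3)$, where $r$ is a large universal multiple of $K+\log(1/\delta)$.

Draw $S\in\{\pm r^{-1/2}\}^{d\times r}$ uniformly at the start. With probability $1-\delta$, we have $|S^\top u|\ge|u|/2$ for all $u$ in the range of $U$ [Vershynin, 2018, Theorem 4.6.1]. Store the moments of the unit vectors $S^\top x_t^{(l)}$, together with the average $\hat\Gamma$ of $x_t^{(1)}(S^\top x_t^{(2)})^\top$. Lemma 5 applies to these statistics with the same proof.

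The proof of Lemma 4, with eigenvalue bound $\gamma/4$, gives an estimate $(\hat V,\hat\omega)$ of $(S^\top U,\omega_m)$. Set $\hat U=\hat\Gamma(\operatorname{diag}(\hat\omega)\hat V^\top)^+$. This formula returns $U$ at the population values, where the matrix being inverted has least singular value at least $\gamma^{3/2}/2$. Errors are therefore amplified by a factor $\lesssim1$. Theorem 1 holds for this variant with probability $1-2\delta$.

**Limitations.** The algorithm needs a valid value of $\gamma$, and we have not optimized the exponent $C$. Under sustained drift, its predicted weights are deliberately offset from the estimate $a_t$.

## 7 Lower Bounds

We compare our guarantees first with the regret of SpectralLeader and then with that of an arbitrary agent. Constants in this section do not depend on $n$.

### 7.1 SpectralLeader

Let $K=d=2$, $u_1=(3/4,1/4)$, $u_2=(1/4,3/4)$ and $\zeta_t=0$. SpectralLeader predicts the decomposition of the whitened, symmetrized empirical tensor. Near the population moments this tensor is orthogonally decomposable, as shown below. Like Yu et al., we take the decomposition of such a tensor to be exact. Away from the population moments, we allow any prediction of uniformly bounded norm.

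**Theorem 3.** *Let $p\in\{1,2\}$. There is $c_1>0$ such that, for all large $n$, SpectralLeader satisfies:*

*(a) $P(R(n)\ge c_1n^{(3-p)/2})\ge c_1$ on some deterministic topic sequence;*

*(b) $\mathbb E[R(n)]\ge c_1n^{(3-p)/2}$ on some adaptive topic sequence.*

*Both sequences satisfy Assumption 1 with $\gamma=1/16$.*

*Proof.* The symmetrized moments of a document are determined by its number of copies of word 1. Let $\pi_i\in\mathbb R^4$ be the law of this count under topic $i$, and let $\hat\mu_t$ be its empirical law after $t$ rounds. Put
$$\mu_t=\sum_i\omega_{t,i}\pi_i,\qquad S_t=t(\mu_t-\hat\mu_t),\qquad\mu^*=\frac{\pi_1+\pi_2}2,\qquad h=\pi_1-\pi_2.$$

The count law is an invertible affine function of $(\omega_1u_{11}^k+\omega_2u_{21}^k)_{k=1}^3$. The Jacobian of these moments in $(\omega_1,u_{11},u_{21})$ has determinant $\pm\omega_1\omega_2(u_{11}-u_{21})^4\ne0$. By the inverse function theorem, every count law $\mu$ near $\mu^*$ comes from a two-topic model. Its whitened tensor $F(\mu)$ is smooth in $\mu$ and orthogonally decomposable. In this neighborhood, $\bar T_t=F(\mu_t)$ and $T(\hat\theta_t)=F(\hat\mu_t)$. Let $J=DF(\mu^*)$. Lemma 1 gives $Jh\ne0$.

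Write $\mathcal N=\|\cdot\|^p$, and let
$$A_t=\sqrt t\,\big(\bar T_{t-1}-T(\hat\theta_{t-1})\big),\qquad B_t=t(\bar T_t-\bar T_{t-1}).$$
The rescaled loss $\tilde\ell_t=t^{(p-1)/2}\ell_t(\hat\theta_{t-1})$ equals
$$\tilde\ell_t=\sqrt t\,\big[\mathcal N(A_t+B_t/\sqrt t)-\mathcal N(A_t)\big]+\mathcal N(A_t)/\sqrt t.\tag{8}$$
While $\mu_t$ stays close to $\mu^*$, smoothness and the boundedness of the predictions give $\|B_t\|\le C$ and $\|A_t\|\le C(1+|S_{t-1}|/\sqrt t)$. Hence
$$|\tilde\ell_t|\le C(1+|S_{t-1}|^2/t).\tag{9}$$

*Alternating topics.* First let the topics be $1,2,1,2,\dots$. Then $S_t/\sqrt t$ converges in law to a Gaussian vector $\xi$ that is nondegenerate on the zero-sum subspace of $\mathbb R^4$. Along odd $t$,
$$(A_t,A_{t+1},B_t,B_{t+1})\Rightarrow(J\xi,J\xi,Jh/2,-Jh/2).$$
The convex function $\nu(x)=\mathcal N(Jx)$ is almost surely differentiable at $\xi$. For fixed $r>0$ and large $t$, convexity places the first term of (8) between
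$$\frac{\mathcal N(A_t)-\mathcal N(A_t-rB_t)}r\quad\text{and}\quad\frac{\mathcal N(A_t+rB_t)-\mathcal N(A_t)}r.$$
Pass to an almost surely convergent representation, let $t\to\infty$, and then let $r\to0$. The limits of $\tilde\ell_t$ and $\tilde\ell_{t+1}$ are $\langle\nabla\nu(\xi),h\rangle/2$ and its negative. By (9), both sequences are bounded in $L^2$, so $\mathbb E|\tilde\ell_t+\tilde\ell_{t+1}|\to0$. Summing over pairs of rounds gives
$$\mathbb E|R(n)|=o(n^{(3-p)/2})\quad\text{for alternating topics.}\tag{10}$$

*A burst of one topic.* Fix small $r,\chi>0$, and let $m$ be the largest even integer with $m\le(1-\chi)n$. Alternate for $m$ rounds, and then use topic 1 until round $n$. Define the events
$$\mathcal A=\{|S_m/\sqrt m-h|\le r\},\qquad\mathcal B=\Big\{\max_{m\le t\le n}|S_t-S_m|\le r\sqrt m\Big\}.$$
By the central limit theorem, $P(\mathcal A)$ is bounded below for large $n$. By Doob's inequality, $\mathcal B$ fails with probability at most $C\chi/r^2$, given the first $m$ rounds.

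On $\mathcal A\cap\mathcal B$, uniformly over $m<t\le n$,
$$A_t=Jh+O(r+\chi)+o(1),\qquad B_t=Jh/2+O(\chi)+o(1).$$
For small $r$ and $\chi$, convexity then gives
$$\tilde\ell_t\ge\mathcal N(A_t)-\mathcal N(A_t-B_t)\ge\mathcal N(Jh)/4.$$
Fix $r$, and take $\chi$ much smaller than $r^2$. With constant probability, the burst costs $\Omega(n^{(3-p)/2})$. Together with (10) at time $m$, this proves (a).

For (b), start the burst if $\mathcal A$ occurs, and keep alternating otherwise. By (9) and the Cauchy–Schwarz inequality, $\mathbb E[|\tilde\ell_t|\mathbf 1_{\mathcal B^c}\mid\mathcal A]\le C\sqrt\chi/r$. For small enough $\chi$, we get $\mathbb E[\tilde\ell_t\mid\mathcal A]\ge\mathcal N(Jh)/8$ throughout the burst. By (10) at times $m$ and $n$, all other rounds and outcomes contribute $o(n^{(3-p)/2})$ in expectation.

In both sequences, each topic has frequency at least $1/4$ for $16\le t\le n$. The least singular value of $U$ is $1/2$, so $\gamma=1/16$ is valid. ∎

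The final empirical estimate has expected cumulative loss $O(n^{1-p/2})$ in this example. Theorem 3 therefore also holds for regret measured against that comparator.

### 7.2 Arbitrary Agents

Standard estimation arguments show that each term in our upper bounds is needed.

**Theorem 4.** *There is $c_2>0$ such that, for every agent and every $n\ge3$, each of the following holds on some instance with $K=d=2$ and $\gamma=1/3$.*

*(a) For $p=2$ and $\zeta_t=0$: $\mathbb E[R(n)]\ge c_2\log n$.*

*(b) For $p=2$, $\zeta_t=0$ and any given integer $1\le k\le n$: $P(R(n)\ge c_2k)\ge3^{-k}/2$.*

*(c) For $p=2$ and any given constant value $\zeta_t=\zeta\le1/6$: $\mathbb E[R(n)]\ge c_2\zeta^2n$.*

*(d) For $p=1$ and $\zeta_t=0$: $\mathbb E[R(n)]\ge c_2\sqrt n$.*

*Proof.* Take $U=I$ and $q_t=(\vartheta,1-\vartheta)$, with $\vartheta\in[1/3,2/3]$. Each uncorrupted document is one Bernoulli$(\vartheta)$ observation. The tensor $\bar T_t$ is constant in $t$, and its $(1,1,1)$ entry is $\vartheta^{-1/2}$.

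Project the same entry of the prediction onto the range of $\vartheta^{-1/2}$ and invert. This gives an estimator $\hat\vartheta_t$ with
$$\ell_t(\hat\theta_{t-1})\ge|\hat\vartheta_t-\vartheta|^p/4.$$

For (a), fix a smooth prior on $[1/3,2/3]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Each observation has Fisher information at most $9/2$. The van Trees inequality [Gill and Levit, 1995] bounds the Bayes squared error below by $1/(I_0+9t/2)$. Sum over $t$.

For (b), consider $\vartheta=1/3$ and $\vartheta=2/3$. Under either value, the first $k$ documents contain only word 1 with probability at least $3^{-k}$. Given this event, the first $k$ predictions have the same law under both values. The two cumulative losses of these predictions sum to $\Omega(k)$, so one of them is $\Omega(k)$ with conditional probability at least $1/2$. Later losses are nonnegative.

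For (c), take $\vartheta=1/2\pm\zeta$, and in both cases generate the documents with parameter $1/2$. The observations have the same law, and the two expected losses in each round sum to at least $\zeta^2/2$.

For (d), take $\vartheta=1/2\pm1/(8\sqrt n)$. By Pinsker's inequality, the laws of the two streams are within total variation distance $1/2$. The two expected losses in each round therefore sum to $\Omega(n^{-1/2})$. ∎

## 8 Conclusions

Adding momentum and a small perturbation to the topic weights turns the spectral method into an online learner with regret $O(\log(n/\delta)+\sum_t\zeta_t^2)$ against adaptive streams. Each term has the optimal order, and following the leader cannot achieve this guarantee. The best dependence on the conditioning parameter remains open, as does the extension to models with temporal structure, such as hidden Markov models.
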